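# Annealing is nearly optimal among log-concave chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaining evaluates an integral by passing through overlapping densities that lead from a known density to the integrand. We determine how short such a chain can be when it starts at a normal density and all its members are log-concave. The answer holds for each log-concave integrand on ℝᵏ, up to a factor of order √log(2k). Let D be the relative entropy of the normalized integrand with respect to the normal with the same mean and covariance. Every such chain has length at least c√D. Annealing from that normal, after softening any very steep edges of the integrand, gives length at most C√(D log 2k). The lower bound rests on a dimension-free inequality: the log likelihood ratio of a log-concave density to its matching normal has variance at most 22D.

*Key words and phrases.* Annealing, chaining, importance sampling, log-concavity, moment map, optimal path.

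## 1. Introduction

Consider the problem of computing

$$Z=\int_{\mathbb R^k}f(x)\,dx,\tag{1}$$

where $f$ is log-concave and $0<Z<\infty$. The marginal likelihood of a logistic or Poisson regression with a normal prior has this form, as does the volume of a convex body. Put $p=f/Z$.

Evans (1991) proposed approaching (1) through a chain of integrands, each close to the one before, while fitting an importance sampler $I$ by matching moments. For general use he suggested the annealing family $f^{1/t}I^{1/u}$. He expected families built from the structure of the problem to be more efficient, and he chose his schedules by hand. Later forms of the method sample from the intermediate densities themselves; see Gelman and Meng (1998) and Neal (2001). The question of how much a better chain can gain applies to all of these.

We answer it for chains of log-concave densities. These include Evans's family for normal $I$, the addition of log-concave likelihood terms one at a time, restriction to nested convex sets and convolution with normal noise. Let $I_p$ be the normal density with the mean and covariance of $p$, and put

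$$D=D(p)=\int p\log(p/I_p).$$

Let $d(I,p)$ be the infimum of the lengths, defined in Section 2, of log-concave chains from a normal density $I$ to $p$. Let $\rho$ be the Fisher–Rao distance within the normal family. Our main result is

$$c\{\rho(I,I_p)+\sqrt D\}\ \le\ d(I,p)\ \le\ \rho(I,I_p)+C\sqrt{D\log(2k)}.\tag{2}$$

Throughout, $c$ and $C$ denote positive universal constants. No smoothness, symmetry or curvature bound is assumed. The upper bound is attained by moving through normals to $I_p$ and then annealing towards a slightly softened $f$.

In terms of sampling, the standard product estimators need at least $cD/\varepsilon^2$ draws to reach relative variance $\varepsilon^2$ along any log-concave chain from a normal. For $D\ge1$, annealing needs at most $CD\log(2k)/\varepsilon^2$. We count independent draws from the members of the chain. We do not count the work of producing a draw, finding $I_p$ or evaluating the softened integrand.

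Gelman and Meng (1998) posed the choice of path as a geodesic problem. Syed, Romaniello, Campbell and Bouchard-Côté (2021) and Chehab, Hyvärinen and Risteski (2023) compare particular paths. Štefankovič, Vempala and Vigoda (2009) and Huber (2015) construct short schedules along a given path. For log-concave integrands, schedules with about $\sqrt k$ steps appear in Lovász and Vempala (2006) and, under curvature bounds, in Le Fay, Chopin and Vihola (2026). Kalai and Vempala (2006) and Ge, Lee and Lu (2020) give worst-case lower bounds. We know of no earlier lower bound that holds for all log-concave chains and is nearly attained for each integrand.

The main step is the inequality

$$\operatorname{Var}_p\{\log(p/I_p)\}\le22\,D(p).\tag{3}$$

The bound $\operatorname{Var}_p(\log p)\le k$ [see Fradelizi, Madiman and Wang (2016)] and the thin-shell theorem of Klartag and Lehec (2025) give $Ck$ on the right side, but $D$ may be much smaller than $k$. Fernández-Unzueta, Melbourne and Palafox-Castillo (2025) obtain dimension-free comparisons of divergences when $p/I$ is itself log-concave, a condition that fails for $I=I_p$ unless $p$ is normal. Our proof builds on the moment map argument of Chen and Klartag (2026) and Letwin (2026). We localize that argument to the large eigenvalues of a Hessian and control the remaining ones by entropy.

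Section 2 defines length and relates it to cost. Section 3 proves (3). Sections 4 and 5 prove the two sides of (2) and give an automatic schedule. Section 6 contains examples showing that each side of (2) is attained.

## 2. The length of a chain

For probability densities $q$ and $r$ put $K(q,r)=\int q\log(q/r)$ and

$$A=\int\sqrt{qr},\qquad b=-\log A,\qquad \ell=\sqrt b+b,\qquad \eta=(A^{-2}-1)^{1/2}.$$

Since $\eta^2=e^{2b}-1\ge2b+2b^2$, we have

$$\ell\le\eta,\qquad \int(\sqrt q-\sqrt r)^2=2(1-A)\le\eta^2.\tag{4}$$

If $q$ and $r$ are proportional to functions $g\le h$, then $\int\sqrt{gh}\ge\int g$, and so

$$\eta^2\le\Big(\int h\Big)\Big/\Big(\int g\Big)-1.\tag{5}$$

A *chain* is a finite sequence $p_0,\dots,p_T$ of log-concave densities. Its *links* are the consecutive pairs, and its *length* is $\mathcal L=\sum_j\ell(p_{j-1},p_j)$. We write $d(q,r)$ for the infimum of the lengths of chains from $q$ to $r$.

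Length governs the cost of integration. Suppose that $p_j\propto f_j$, where $f_0=p_0$ and $f_T=f$. We consider two estimators of $Z$, each based on $N$ independent draws in all.

The first multiplies together the averages of $f_j/f_{j-1}$ over $n_j$ draws from $p_{j-1}$. It requires that each support contain the next. By Hölder's inequality the $j$th weight has coefficient of variation at least $\eta_j$. The relative variance $v$ of the product is therefore at least $\sum\ell_j^2/n_j$.

The second is the geometric bridge of Meng and Wong (1996). Its numerator is the product of the averages of $\sqrt{f_j/f_{j-1}}$ over $n_j$ draws from $p_{j-1}$. Its denominator is the product of the averages of $\sqrt{f_{j-1}/f_j}$ over $n_j$ draws from $p_j$. Here let $v$ be the sum of the relative variances of numerator and denominator. The two squared coefficients of variation at a link are $a/A^2-1$ and $a'/A^2-1$, where $a$ and $a'$ are the masses that the two densities give to their common support. Each is at most $\eta^2$. Since $aa'\ge A^2$, their sum is at least $2(A^{-1}-1)\ge\ell^2/2$.

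For either estimator the Cauchy–Schwarz inequality now gives

$$v\ge\mathcal L^2/N.\tag{6}$$

Conversely, suppose that every $\eta_j\le1$ and $0<\varepsilon\le1$. Then the bridge with $n_j=\lceil4T/\varepsilon^2\rceil$ has

$$v\le\varepsilon^2,\qquad N\le10\,T^2/\varepsilon^2.\tag{7}$$

Chains can be cut from smooth families. The *Fisher length* of a family $\{p_s\}$ is $\int\{\operatorname{Var}_{p_s}(\partial_s\log p_s)\}^{1/2}ds$, which is twice the length of the curve $\sqrt{p_s}$ on the unit sphere of $L^2$. The ends of an arc of Fisher length $a\le1$ thus satisfy $\eta\le\tan(a/2)\le a$. So a log-concave family of Fisher length $\Lambda$ contains a chain of length at most $\Lambda$ with $\lceil\Lambda\rceil$ links, each having $\eta\le1$. The distance $\rho$ is the infimum of Fisher lengths over families of normals, and hence $d\le\rho$ for normal densities.

The *annealing path* from $I$ to $p$ is $p_\beta\propto p^\beta I^{1-\beta}$, $0\le\beta\le1$. This is the part of Evans's family on which $1/t+1/u=1$. Suppose that $K=K(p,I)$ and $K'=K(I,p)$ are finite, and put $\psi(\beta)=\log\int p^\beta I^{1-\beta}$. Then $\psi(0)=\psi(1)=0$, $\psi'(0+)=-K'$ and $\psi'(1-)=K$. Writing $\Lambda$ for the Fisher length of the path, we have

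$$\Lambda=\int_0^1\sqrt{\psi''}\,d\beta,\qquad\int_0^1\psi''\,d\beta=K+K',\qquad\int_0^1\beta\psi''\,d\beta=K.\tag{8}$$

The annealing path between two normals consists of normals. For them (8) gives $\rho^2\le K+K'$.

## 3. The normal fitted by matching moments

We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $h(q)=-\int q\log q$. If $q$ has mean $0$ and covariance $\mathrm{Id}$, then $D(q)=\frac k2\log(2\pi e)-h(q)$. We use four known results.

**(a)** Let $q=e^{-V}$ be a density with mean $0$ on a bounded open convex set, where $V$ is smooth and convex with bounded derivatives of all orders. Then there is a smooth convex $\varphi$ on $\mathbb R^k$ such that $e^{-\varphi}$ is a density and $\nabla\varphi$ is a diffeomorphism carrying it to $q$. The Hessian of $\varphi$ is positive definite and bounded. See Berman and Berndtsson (2013) and Klartag (2014).

**(b)** If $Y$ has density $e^{-\varphi}$ and $g$ is bounded and smooth, then $\operatorname{Var}g(Y)\le E[\nabla g\cdot(\nabla^2\varphi)^{-1}\nabla g]$. See Brascamp and Lieb (1976).

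**(c)** If the density $e^{-\varphi}$ has mean $0$ and $\varphi^*$ is the Legendre transform of $\varphi$, then $\int e^{-\varphi^*}\le(2\pi)^k$. See Artstein-Avidan, Klartag and Milman (2004).

**(d)** Let $q=e^{-V}$ be a density with $V$ smooth and convex on $\mathbb R^k$, and put $\Delta_qw=\Delta w-\nabla V\cdot\nabla w$. The functions $\Delta_qw$ with $w\in C_c^\infty$ are dense among the mean zero functions of $L^2(q)$, and $E_q(\Delta_qw)^2\ge E_q\|\nabla^2w\|^2$. See Cordero-Erausquin, Fradelizi and Maurey (2004) and Barthe and Klartag (2020).

We may impose the regularity needed in (a) or in (d). To do so, convolve a log-concave density with a narrow normal, condition on a large ball in case (a), and restore the mean and covariance by an affine map near the identity. The resulting densities converge almost everywhere under a common envelope $Me^{-a|x|}$. Every quantity in Lemma 1 and Theorem 2 then converges by dominated convergence.

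Part (i) of each of the next two results is due to Chen and Klartag (2026) and Letwin (2026). We include it because it comes out of the same calculation as part (ii).

**LEMMA 1.** *Let $X$ have a log-concave density $q$ with mean $0$ and covariance $\Sigma$. Let $u:\mathbb R^k\to\mathbb R^k$ be smooth with compact support.*

(i) $\{E[X\cdot u(X)]\}^2\le2\|\Sigma\|^2\,E\|\nabla u(X)\|^2$.

(ii) *If $\Sigma=\mathrm{Id}$, then* $\{E[X\cdot u(X)-\operatorname{div}u(X)]\}^2\le22\,D(q)\,E\|\nabla u(X)\|^2$.

**PROOF.** Take $q$ and $\varphi$ as in (a), and translate $\varphi$ so that $Y\sim e^{-\varphi}$ has mean $0$. Put $X=\nabla\varphi(Y)$ and $\tau=\nabla^2\varphi(Y)$. As observed by Fathi (2019), integration by parts gives

$$E[X\cdot u(X)]=E\operatorname{tr}\{\tau\nabla u(X)\},\qquad E\tau=\Sigma.$$

By the Cauchy–Schwarz inequality it is enough to prove

$$E\|\tau\|^2\le2\|\Sigma\|^2\tag{9}$$

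and, when $\Sigma=\mathrm{Id}$,

$$E\|\tau-\mathrm{Id}\|^2\le22\,D(q).\tag{10}$$

*Step 1: An equation for $\tau$.* Subscripts on $\varphi$, $V$ and $g$ denote derivatives, with those of $V$ evaluated at $\nabla\varphi$. The matrix $(\varphi^{ab})$ is the inverse of $\tau$, and in this step repeated indices are summed. The change of variables formula reads

$$\log\det\tau=V(\nabla\varphi)-\varphi.\tag{11}$$

One differentiation gives $\varphi^{ab}\varphi_{abi}=V_a\varphi_{ai}-\varphi_i$. It follows that

$$Lg:=\varphi^{ab}g_{ab}-V_ag_a=e^{\varphi}\partial_a(e^{-\varphi}\varphi^{ab}g_b),$$

so $L$ is symmetric with respect to $e^{-\varphi}$. A second differentiation gives

$$L\tau=Q+\tau(\nabla^2V)\tau-\tau,\qquad Q_{ij}=\varphi^{ac}\varphi^{bd}\varphi_{abi}\varphi_{cdj}.\tag{12}$$

*Step 2: A variance bound for functions of $\tau$.* Let $G$ be smooth and convex on $[0,\infty)$, with $G(0)=0$ and $0\le G'\le1$. Put $\Theta(x)=\int_0^x2sG'(s)\,ds$. We claim that

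$$2E\|G(\tau)-EG(\tau)\|^2\le E\operatorname{tr}\Theta(\tau).\tag{13}$$

Let $F(x)=\Theta(x)/x\ge0$, let $F_0(x)=\int_0^xF$ and put $U=\operatorname{tr}F_0(\tau)$. Then $U$ is smooth and bounded. Write $F[x,y]=\{F(x)-F(y)\}/(x-y)$, with $F[x,x]=F'(x)$, and likewise for $G$ and $\Theta$.

At a given point choose orthonormal coordinates in which $\tau=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The formula for the derivative of a matrix function gives

$$LU=\operatorname{tr}\{F(\tau)L\tau\}+\sum_{i,j,l}F[\lambda_i,\lambda_j]\,\frac{\varphi_{ijl}^2}{\lambda_l}.$$

Substitute (12). The term containing $\nabla^2V$ is nonnegative, and

$$\operatorname{tr}\{F(\tau)Q\}=\sum_{i,j,l}\frac{F(\lambda_i)\,\varphi_{ijl}^2}{\lambda_j\lambda_l}.$$

Symmetrizing in $i$ and $j$, we obtain

$$LU\ge\sum_{i,j,l}M(\lambda_i,\lambda_j)\frac{\varphi_{ijl}^2}{\lambda_l}-\operatorname{tr}\Theta(\tau),$$

where

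$$M(x,y)=F[x,y]+\frac{F(x)}{2y}+\frac{F(y)}{2x}=\frac{x+y}{2xy}\,\Theta[x,y].$$

Now $\Theta[x,y]$ is the average of $2sG'(s)$ between $x$ and $y$. Both factors are nondecreasing, so Chebyshev's integral inequality gives $\Theta[x,y]\ge(x+y)G[x,y]$. Since $(x+y)^2\ge4xy$ and $0\le G[x,y]\le1$, we get $M(x,y)\ge2G[x,y]^2$. Hence

$$LU\ge2\mathcal E-\operatorname{tr}\Theta(\tau),\tag{14}$$

where

$$\mathcal E=\sum_{i,j,l}G[\lambda_i,\lambda_j]^2\frac{\varphi_{ijl}^2}{\lambda_l}=\sum_{a,b}\varphi^{ab}\operatorname{tr}\{\partial_aG(\tau)\,\partial_bG(\tau)\}.$$

To integrate (14) we use a cutoff. The function $\varphi$ has compact sublevel sets, and $L\varphi=k-\nabla V(\nabla\varphi)\cdot\nabla\varphi$ is bounded. With $\Gamma=\nabla\varphi\cdot\tau^{-1}\nabla\varphi$, integration by parts gives

$$E[\Gamma\,1_{\{\varphi<2R\}}]=E[(2R-\varphi)_+L\varphi]=O(R).$$

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_R=\chi(\varphi/R)$. Then $L\chi_R=R^{-1}\chi'L\varphi+R^{-2}\chi''\Gamma$, so $E|L\chi_R|=O(1/R)$. Consequently $E[\chi_RLU]=E[UL\chi_R]\to0$.

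Multiplying (14) by $\chi_R$ and letting $R\to\infty$ yields $2E\mathcal E\le E\operatorname{tr}\Theta(\tau)$. Applying (b) to each entry of $G(\tau)$ proves (13). The choice $G(x)=x$ gives (9).

*Step 3: The large eigenvalues.* From now on let $\Sigma=\mathrm{Id}$. By mollification, (13) also holds for $G(x)=(x-2)_+$, for which $\Theta=G^2+4G$. In the order of symmetric matrices, $0\le EG(\tau)\le E\tau=\mathrm{Id}$. Thus $\|EG(\tau)\|^2\le E\operatorname{tr}G(\tau)$, and (13) implies

$$E\operatorname{tr}G(\tau)^2\le6E\operatorname{tr}G(\tau).\tag{15}$$

We also have, for all $x>0$,

$$(x-1)^2-G(x)^2+6G(x)\le11(x-1-\log x).$$

For $x\le2$ this follows from $x-1-\log x\ge(x-1)^2/8$. For $x\ge2$ the right side exceeds the left by $3x+4-11\log x\ge15-11\log(11/3)>0$. Summing over the eigenvalues, and using (15) and $E\operatorname{tr}\tau=k$, we find

$$E\|\tau-\mathrm{Id}\|^2\le-11E\log\det\tau.\tag{16}$$

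*Step 4: Entropy.* This step is a form of the inverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner (2012). By (11),

$$-E\log\det\tau=E\varphi(Y)-h(q).$$

Also $\varphi(Y)+\varphi^*(X)=X\cdot Y$, which has mean $k$ by integration by parts. Nonnegativity of relative entropy and (c) give

$$h(q)\le E\varphi^*(X)+\log\int e^{-\varphi^*}\le k\log(2\pi e)-E\varphi(Y).$$

Therefore $-E\log\det\tau\le k\log(2\pi e)-2h(q)=2D(q)$. Together with (16), this proves (10). □

**THEOREM 2.** *Let $q$ be any log-concave density on $\mathbb R^k$.*

(i) $\operatorname{Var}_q(g)\le5\operatorname{Var}_{I_q}(g)$ *for every polynomial $g$ of degree at most two.*

(ii) $\operatorname{Var}_q\{\log(q/I_q)\}\le22\,D(q)$.

**PROOF.** By affine invariance and approximation, let $q=e^{-V}$ be as in (d), with mean $0$ and covariance $\mathrm{Id}$.

For (ii), put $W=\log(q/I_q)$, so that $\nabla W=x-\nabla V$. For $w\in C_c^\infty$,

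$$-E[W\Delta_qw]=E[\nabla W\cdot\nabla w]=E[X\cdot\nabla w-\Delta w].$$

By Lemma 1(ii) and (d), the square of this is at most $22D(q)\,E(\Delta_qw)^2$. The density statement in (d) gives (ii).

For (i), let $B$ be symmetric and nonsingular. Put $X'=|B|^{1/2}X$ and $O=\operatorname{sign}(B)$. Then $O$ is orthogonal, $X'$ has covariance $|B|$, and $X\cdot BX=X'\cdot OX'$. Repeating the preceding argument for $X'$, with Lemma 1(i) and $u=2O\nabla w$, gives $\operatorname{Var}(X\cdot BX)\le8\|B\|^2$. This extends to singular $B$ by continuity. For $g=x\cdot Bx+a\cdot x$ it follows that

$$\operatorname{Var}_q(g)\le(\sqrt8\,\|B\|+|a|)^2\le5(2\|B\|^2+|a|^2)=5\operatorname{Var}_{I_q}(g).\qquad\square$$

Theorem 2 also determines the cost of doing without a chain.

**COROLLARY 3.** *Let $f$ be log-concave with $D>0$, and let $\hat Z$ be the average of $f/I_p$ over $N$ draws from $I_p$. Let $s>0$. If $N=\exp(D+s\sqrt D)$, then*

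$$E|\hat Z/Z-1|\le e^{-s\sqrt D/4}+19/s.$$

*If $N=\exp(D-s\sqrt D)$, then*

$$P(\hat Z\ge Z/2)\le e^{-s\sqrt D/2}+176/s^2.$$

**PROOF.** Put $W=\log(p/I_p)$ and $t=s\sqrt D$. Theorem 1.1 of Chatterjee and Diaconis (2018) bounds the two left sides by $e^{-t/4}+2\{P_p(W>D+t/2)\}^{1/2}$ and $e^{-t/2}+2P_p(W\le D-t/2)$, respectively. By Theorem 2 and Chebyshev's inequality, both probabilities are at most $88/s^2$. □

## 4. A lower bound for every chain

We now show that a link can change neither the fitted normal nor $\sqrt D$ by much more than its length. Write $\sigma_q(g)$ for the standard deviation of $g$ under $q$. For any two densities with $A>0$,

$$|E_qg-E_rg|\le\eta\,\{\sigma_q(g)+\sigma_r(g)\};\tag{17}$$

see Nishiyama (2020). To verify this, note that

$$\Big|\int\sqrt{qr}\,(g-E_qg)\Big|=\Big|\int(\sqrt r-A\sqrt q)\sqrt q\,(g-E_qg)\Big|\le\sqrt{1-A^2}\,\sigma_q(g).$$

The same holds with $q$ and $r$ exchanged, and the two integrals differ by $A(E_qg-E_rg)$.

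**LEMMA 4.** *Let $q$ and $r$ be log-concave densities with $\eta\le1/13$. Put $J=K(I_q,I_r)+K(I_r,I_q)$. Then*

$$J\le160\eta^2,\qquad\rho(I_q,I_r)\le13\eta,\qquad\big|\sqrt{D(q)}-\sqrt{D(r)}\big|\le19\eta.$$

**PROOF.** Put $g=\log(I_q/I_r)$. This is quadratic, so $J=E_qg-E_rg$. Choose affine coordinates in which $I_q$ is standard and $I_r$ has independent components with means $a_i$ and variances $s_i$. Then

$$2J=\sum_i\Big\{\frac{(s_i-1)^2}{s_i}+a_i^2+\frac{a_i^2}{s_i}\Big\},\qquad\operatorname{Var}_{I_q}(g)=\sum_i\Big\{\frac{(s_i-1)^2}{2s_i^2}+\frac{a_i^2}{s_i^2}\Big\}.$$

Since $1/s_i\le2+2J$, this variance is at most $4J(1+J)$. By symmetry the same bound holds under $I_r$. Theorem 2(i) and (17) now give $J\le80\eta^2(1+J)$. Therefore $J\le160\eta^2\le1$ and $\sigma_r(g)\le\sqrt{40J}\le80\eta$. The bound on $\rho$ follows from $\rho^2\le J$.

Next put $m=(q+r)/2$. By (4),

$$0\le K(q,m)\le\int\frac{(q-m)^2}{m}\le\int(\sqrt q-\sqrt r)^2\le\eta^2.$$

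Also $(\log t)^2\le8(\sqrt t-1)^2$ for $t\ge1/2$, and $|\sqrt m-\sqrt q|\le|\sqrt r-\sqrt q|$. Hence $E_q\log^2(m/q)\le8\eta^2$. Both bounds also hold with $r$ in place of $q$.

We apply (17) to $H=\log(m/I_q)$. Almost surely under $q$ and under $r$, respectively,

$$H=\log(q/I_q)+\log(m/q),\qquad H=\log(r/I_r)-g+\log(m/r).$$

As $0\le-E_rg\le J$, the difference $E_qH-E_rH$ is within $161\eta^2$ of $D(q)-D(r)$. Put $x=|\sqrt{D(q)}-\sqrt{D(r)}|$ and $y=\sqrt{D(q)}+\sqrt{D(r)}$. By Theorem 2(ii),

$$\sigma_q(H)+\sigma_r(H)\le5y+86\eta.$$

So (17) gives $xy\le5\eta y+247\eta^2$. If $x>5\eta$, then $y\ge x$ implies $x(x-5\eta)\le247\eta^2$, and hence $x\le19\eta$. □

**THEOREM 5.** *For all log-concave densities $q$ and $r$ on $\mathbb R^k$,*

$$\rho(I_q,I_r)+\big|\sqrt{D(q)}-\sqrt{D(r)}\big|\le C\,d(q,r).\tag{18}$$

*In particular, the lower bound in* (2) *holds.*

**PROOF.** The left side satisfies the triangle inequality, so it suffices to bound it by $C\ell(q,r)$. If $\eta\le1/13$, then $\eta\le2\sqrt b$ and Lemma 4 applies.

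Suppose then that $1/13<\eta<\infty$. By the Cauchy–Schwarz inequality, $\int\min(q,r)\ge A^2/2$. For $s\ge0$ put

$$r_{(s)}(x)=\sup_{|y-x|\le s}r(y),\qquad g_s=\min\{q,\ e^sr_{(s)}\}.$$

The function $g_s(x)$ is jointly log-concave in $(x,s)$. As $s$ grows, it increases from $\min(q,r)$ to $q$. Its integral is log-concave in $s$ by Prékopa's theorem, and hence continuous for $s>0$. The integral is also continuous at $0$, since $r$ is continuous almost everywhere.

We can therefore pass from $\min(q,r)$ to $q$ through at most $C(1+b)$ of these functions, with successive integrals in a ratio of at most $170/169$. By (5), each resulting link has $\eta\le1/13$. Do the same between $\min(q,r)$ and $r$, and apply Lemma 4 to every link. This bounds the left side of (18) by $C(1+b)$. Since $b\ge\frac12\log(170/169)$, that is at most a constant multiple of $\ell$.

The last assertion follows because a normal density is its own fitted normal and has $D=0$. □

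**COROLLARY 6.** *Consider any log-concave chain from any normal density to $p$.*

(i) *Both estimators of Section 2 satisfy $v\ge cD/N$.*

(ii) *If $\int\min(p_{j-1},p_j)\ge1/n$ for every link, where $n\ge2$, then the number of links is at least $c\sqrt D/\log n$.*

**PROOF.** Theorem 5 gives $\mathcal L\ge c\sqrt D$. Part (i) follows from (6). In (ii), each link has $b\le\log n$. □

The bound $\mathcal L\ge c\sqrt D$ survives two common enlargements of the method. Affine changes of variable may be made free of charge between links, since they leave $D$ unchanged. Alternatively, the chain may live in a larger space and end at a density having $p$ as a marginal. Taking marginals preserves normality and log-concavity, and cannot decrease $A$.

## 5. Annealing and its schedule

The next estimate needs no convexity. Square root bounds of this kind underlie the schedules of Štefankovič, Vempala and Vigoda (2009).

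**LEMMA 7.** *If $K=K(p,I)$ and $K'=K(I,p)$ are positive and finite, then the annealing path satisfies $\Lambda^2\le2K\log(2+K'/K)$.*

**PROOF.** Put $a=K/(K+K')$. By (8) and the Cauchy–Schwarz inequality,

$$\Lambda^2\le\int_0^1(\beta+a)\psi''\,d\beta\ \int_0^1\frac{d\beta}{\beta+a}=2K\log(1+1/a).\qquad\square$$

With $I=I_p$ we have $K=D$. So when $K'$ is finite, plain annealing is within a factor $C\{\log(2+K'/D)\}^{1/2}$ of the shortest log-concave chain from any normal.

However, $K'$ is infinite if $f$ vanishes on an open set, and it can be huge if $f$ has steep edges. To cover these cases, let $\Sigma$ be the covariance of $p$ and define the *softened integrand*

$$\tilde f(x)=\sup_y f(y)\exp\{-C_0k\,|\Sigma^{-1/2}(x-y)|\},\tag{19}$$

where the universal constant $C_0$ is fixed below. This function is log-concave and at least $f$. It agrees with $f$ wherever $\log f$ has slope at most $C_0k$ in standardized coordinates. Let $\tilde p$ be the corresponding density.

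**THEOREM 8.** *Let $p$ be a log-concave density and $I$ a normal density on $\mathbb R^k$. Then* (2) *holds.*

*If $D\ge1$, the annealing path from $I_p$ to $\tilde p$, followed by one link to $p$, contains a chain with at most $C\sqrt{D\log(2k)}$ links, each having $\eta\le1$. For $0<\varepsilon\le1$, the bridge estimator on this chain attains $v\le\varepsilon^2$ with at most $CD\log(2k)/\varepsilon^2$ draws.*

**PROOF.** By Theorem 5 and $d(I,I_p)\le\rho(I,I_p)$, it remains only to join $I_p$ to $p$. Jensen's inequality gives $b(I_p,p)\le D/2$. So if $D\le1$, a single link has length at most $2\sqrt D$.

For the general construction, take $f=p$ with mean $0$ and covariance $\mathrm{Id}$. Theorem 5.14 of Lovász and Vempala (2007) implies that

$$e^{-Ck}\le\sup p\le(Ck)^{k/2},\qquad p(z)\ge e^{-Ck}\sup p\quad\text{for }|z|\le1/9.\tag{20}$$

Let $s>0$, $\theta=9s/(1+9s)$ and $|y-x|\le s$. Then $(1-\theta)x=(1-\theta)y+\theta z$ with $|z|\le1/9$. Log-concavity and (20) give $p((1-\theta)x)\ge e^{-Ck\theta}p(y)$. In the notation of Section 4, it follows that

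$$\int p_{(s)}\le e^{Ck\theta}(1+9s)^k\le e^{C_1ks}$$

for a universal $C_1$. Put $C_0=170C_1$ and $\lambda=C_0k$. Since $\tilde f\le\int_0^\infty\lambda e^{-\lambda s}p_{(s)}\,ds$, we obtain $\int\tilde f\le170/169$. By (5), $\eta(p,\tilde p)\le1/13$.

Lemma 4 now gives

$$K(\tilde p,I_p)=D(\tilde p)+K(I_{\tilde p},I_p)\le(\sqrt D+2)^2+1\le10\max(1,D).\tag{21}$$

In the other direction, $\tilde f(x)\ge p(0)e^{-\lambda|x|}$ and (20) give

$$K(I_p,\tilde p)\le Ck^{3/2}.\tag{22}$$

The bound in Lemma 7 increases with both $K$ and $K'$. So for $D\ge1$ the annealing path from $I_p$ to $\tilde p$ has Fisher length at most $C\sqrt{D\log(2k)}$. Cut it into links as in Section 2, add the last link to $p$, and apply (7). □

It remains to find a schedule without knowing $\psi$. The rule below uses draws only at the temperatures it has reached. It requires a number $R\ge\max(2,K+K')$, which may be very crude.

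1. Put $\beta_0=0$, $\beta_1=1/R$ and $j=1$.
2. If $1-\beta_j\le1/R$, put $\beta_{j+1}=1$ and stop.
3. Otherwise, with $\beta=\beta_j$, generate copies of
$$S=\log\frac{f(X)}{I(X)}-\frac{E_1}{\beta}+\frac{E_2}{1-\beta},$$
where $X\sim p_\beta$ and the standard exponential variables $E_1,E_2$ are independent. Let $\hat\sigma^2$ be the median of group averages of $(S-S')^2/2$ over independent pairs.
4. Put $\beta_{j+1}=\beta_j+1/(8\hat\sigma)$, increase $j$ by one and return to step 2.

**THEOREM 9.** *Let $f$ be log-concave, $I$ normal, $K+K'<\infty$ and $0<\delta<1$. Use $C\log(2j/\delta)$ draws at stage $j$, in groups of a suitable universal size. With probability at least $1-\delta$, the rule produces a chain in which every link has $\eta\le1$ and*

$$T\le2+24\{\Lambda+2\log(2R)\}.$$

**PROOF.** Consider the density proportional to $e^{-\beta y-(1-\beta)z}$ on the convex set

$$\{(x,y,z):\ y\ge-\log f(x),\ z\ge-\log I(x)\}.$$

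Under it, $z-y$ is distributed as $S$. So the laws of $S$ are log-concave and form a natural exponential family in $\beta$, with variance

$$\sigma^2(\beta)=\psi''(\beta)+\beta^{-2}+(1-\beta)^{-2}.$$

By Theorem 2(i), $\operatorname{Var}\{(S-ES)^2\}\le10\sigma^4$. Chebyshev's and Hoeffding's inequalities then give $\sigma/2\le\hat\sigma\le2\sigma$ at stage $j$, except with conditional probability $\delta/\{j(j+1)\}$. Assume that this holds at every stage.

The derivative of $\sigma^2$ is the third central moment of $S$, which is at most $4\sigma^3$ in absolute value. Thus $1/\sigma$ is 2-Lipschitz. This is the self-concordance property used by Bubeck and Eldan (2019).

With $\sigma_j=\sigma(\beta_j)$, the step from $\beta_j$ lies between $1/(16\sigma_j)$ and $1/(4\sigma_j)$. In particular it is at most $(1-\beta_j)/4$. Throughout the step, $2\sigma_j/3\le\sigma\le2\sigma_j$. The integral of $\sigma$ over the step therefore lies in $[1/24,1/2]$, and its Fisher length is at most $1/2$.

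All these steps lie in $[1/R,\ 1-3/(4R)]$, and the integral of $\sigma$ over that interval is at most $\Lambda+2\log(2R)$. This bounds their number. The first and last links each cover an interval of width at most $1/R$. By (8), their Fisher lengths are at most $\{(K+K')/R\}^{1/2}\le1$. □

For $\tilde f$ and $I=I_p$, the bounds (20)–(22) allow $R=Ck^2$. The rule then finds a chain with at most $C\{\sqrt{D\log(2k)}+\log(2k)\}$ links for every log-concave $f$, without being given $D$.

## 6. Comments and examples

Some restriction on the intermediate densities is necessary for any lower bound. The mixtures $(1-\alpha)I+\alpha p$ have Fisher information at most $1/\{\alpha(1-\alpha)\}$, and so have Fisher length at most $\pi$ for every $p$. But drawing from them requires balancing two components that may hardly overlap, which is the original difficulty. Log-concavity excludes this shortcut and keeps every member of the chain in a class that can be sampled in polynomial time; see Lovász and Vempala (2007).

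*Evans's example.* Let $\phi$ be the standard normal density on the line and take

$$f(x)=\prod_{i=1}^k\{1+(x_i-m)^2/2\}\,\phi(x_i-m),\qquad m\ge1.$$

Evans used $k=m=20$ and a standard normal start $I$. This $f$ is log-concave, because the second derivative of $\log(1+x^2/2)$ is at most $1$. Here $I_p=N(m\mathbf 1,\frac53\mathrm{Id})$, and both $D$ and $K(I_p,p)$ are positive constant multiples of $k$. By Lemma 7 the lower bound in (2) is attained up to a constant.

The example also shows why the first part of the chain should follow a good route through the normals. Translating $I$ to the right mean has Fisher length $m\sqrt k$. We may instead widen it by the factor $m\sqrt k$ in the direction of $\mathbf 1$, translate it, and narrow it again. Adjusting the variances afterwards gives

$$\rho(I,I_p)\le1+2\sqrt2\log(m\sqrt k)+\sqrt{k/2}\,\log(5/3).$$

*The ball.* The logarithm in (2) cannot be removed. Let $p$ be uniform on the unit ball. Its covariance is $\mathrm{Id}/(k+2)$, and Stirling's formula gives $D=\frac12\log k+O(1)$. We show that, for large $k$, every chain from a normal to $p$ has length at least $c\log k$, which is the order of $\sqrt{D\log(2k)}$.

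For a log-concave density $q=e^{-V}$ put $q^\circ(t)=e^{-t}\operatorname{vol}\{V\le t\}$. This is the density of $V(X)$ plus an independent standard exponential variable, and it is log-concave by the Brunn–Minkowski inequality. Its variance is $1+k/2$ when $q$ is normal and $1$ when $q$ is uniform. Moreover,

$$\int\sqrt{q^\circ r^\circ}\ge\int\min(q,r)\ge A^2/2,$$

so that $b(q^\circ,r^\circ)\le2b(q,r)+\log2$.

Given a chain of length $\mathcal L$, keep each link with $b>1/100$. Divide each run of remaining links into blocks on which $\sum\sqrt b$ lies in $[1/10,1/5]$, allowing the last block to be smaller. Replace each block by one link. Since $\sqrt{1-A}$ is a metric and is at most $\sqrt b$, each new link has $1-A\le1/25$.

The resulting chain has at most $1+30\mathcal L$ links, so its image under $q\mapsto q^\circ$ has length at most $C(1+\mathcal L)$. The normals fitted to the ends of that image are at distance at least $\log(1+k/2)/\sqrt2$. Theorem 5 in dimension one gives $\log k\le C(1+\mathcal L)$, as claimed.

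Thus $D$ and $\rho$ alone cannot determine the shortest length up to a constant factor. We have not settled whether some other automatic construction always comes within a constant factor of the shortest chain. Theorem 5 also applies when the starting density is not normal, but we have no matching upper bound in that case.

## References

Artstein-Avidan, S., Klartag, B. and Milman, V. (2004). The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika* **51** 33–48.

Artstein-Avidan, S., Klartag, B., Schütt, C. and Werner, E. (2012). Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.* **262** 4181–4204.

Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.* **64** 1–31.

Berman, R. J. and Berndtsson, B. (2013). Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Ann. Fac. Sci. Toulouse Math.* **22** 649–711.

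Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22** 366–389.

Bubeck, S. and Eldan, R. (2019). The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* **44** 264–276.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

Chehab, O., Hyvärinen, A. and Risteski, A. (2023). Provable benefits of annealing for estimating normalizing constants. *Adv. Neural Inf. Process. Syst.* **36**.

Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. Preprint.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214** 410–427.

Evans, M. (1991). Chaining via annealing. *Ann. Statist.* **19** 382–393.

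Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* **47** 2172–2185.

Fernández-Unzueta, M., Melbourne, J. and Palafox-Castillo, G. (2025). On convex functions of Gaussian variables. arXiv:2510.06676.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII* 45–60. Birkhäuser.

Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. In *Proc. 52nd ACM Symposium on Theory of Computing*.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. *Statist. Sci.* **13** 163–185.

Huber, M. (2015). Approximation algorithms for the normalizing constant of Gibbs distributions. *Ann. Appl. Probab.* **25** 974–985.

Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. *Math. Oper. Res.* **31** 253–266.

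Klartag, B. (2014). Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **2116** 231–260. Springer.

Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. Preprint.

Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. Preprint.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *Proc. 47th IEEE Symposium on Foundations of Computer Science* 57–68.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. *Statist. Sinica* **6** 831–860.

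Neal, R. M. (2001). Annealed importance sampling. *Stat. Comput.* **11** 125–139.

Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. Preprint.

Štefankovič, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM* **56** Article 18.

Syed, S., Romaniello, V., Campbell, T. and Bouchard-Côté, A. (2021). Parallel tempering on optimized paths. In *Proc. 38th International Conference on Machine Learning*.
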